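# Mentored Decoding of Whole Responses: the Exact Price of Divergence Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mentored decoding accelerates a language model by letting its output drift from the target within an $f$-divergence budget. Tran-Thien and Nock showed that, for one token, the same clamped distribution is optimal for every $f$. We determine how much of this invariance survives when the divergence is measured on a long response. Suppose that decoders tuned to individual divergences divide the avoidable cost of lossless decoding by $\sigma$. We prove that, up to terms sublinear in the length: (i) one decoder can match any $m$ of them at $m-(m-1)\sigma^{-1/(m-1)}$ times their cost, and all of them at $1+\ln\sigma$ times their cost; (ii) these factors are optimal for *every* positive target and drafting scheme with bounded context, whatever the verification rule, and reverse KL and $\chi^2$ already force the factor for $m=2$; (iii) for memoryless models, the factor $1+\ln\sigma$ is attained by a clamp whose level is drawn at random once per response.

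## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) checks the proposals of a fast drafter $p$ against a target $q$ and outputs exact samples of $q$. *Mentored decoding* (Tran-Thien, 2023) accepts more proposals in exchange for a bounded divergence from $q$. Tran-Thien and Nock (2026) found that, for one token, the choice of divergence does not matter. At any acceptance probability, a clamp
$$\max\{(1-b)\,q,\ \min\{p,\ (1+a)\,q\}\}\tag{1}$$
minimizes all $f$-divergences at once. Their data structure and their general boosting bound both rest on this form.

Users receive whole responses, and on whole responses different divergences protect against different failures. A $\chi^2$ bound keeps responses that are rare under $q$ from becoming common. A reverse Kullback–Leibler (KL) bound keeps the typical responses of $q$ from disappearing. A decoder optimal for every $f$ would give all such guarantees together.

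**This paper** shows that no such decoder exists in general, and computes the speed that must be given up to recover the guarantees. Suppose that each tuned decoder removes a fraction $\varphi$ of the rejections of speculative decoding. For bounded-context models, the table gives the asymptotic fraction removed by the best single decoder that is as close to $q$ as each tuned decoder is in its own divergence.

| Divergences to match | Fraction removed | $\varphi=10\%$ | $\varphi=50\%$ | $\varphi=75\%$ |
|---|---|---|---|---|
| reverse KL and $\chi^2$ (a worst pair) | $\varphi^2$ | 1.0% | 25.0% | 56.3% |
| a worst triple | $1-(1-\varphi)(3-2\sqrt{1-\varphi})$ | 0.8% | 20.7% | 50.0% |
| all | $\varphi+(1-\varphi)\ln(1-\varphi)$ | 0.5% | 15.3% | 40.3% |

**On the lower bound**, these values are not those of a specially chosen hard instance. The same formulas hold for all bounded-context models whose cost is linear in the length. They hold for token-wise, block and tree verification, with any number of drafters, and against decoders with unlimited computation.

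**On the construction**, we show what remains of the invariance for arbitrary models. There is a one-parameter family of decoders, independent of $f$, whose *mixtures* are nearly optimal for every $f$. Matching several divergences then becomes a question about the area of a union of staircases in the unit square.

**On algorithms**, we give an online decoder for memoryless models that attains the last row of the table. It needs one clamp per response.

**Organization.** Section 2 reviews related work. Section 3 defines the problem and reduces it to mixtures. Section 4 gives the exact price, and Section 5 the algorithm. Section 6 discusses the assumptions and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Work

On **lossless decoding**, Yin et al. (2024) computed the optimal number of rejections of token-wise verification over a sequence. Multiple drafts, trees and block verification reduce the number of target calls further (Sun et al., 2023; Miao et al., 2024; Sun et al., 2025). Our model includes these schemes.

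On **lossy decoding**, optimal one-token rules are known for reverse KL (Tran-Thien, 2023), for total variation (Yin et al., 2024; Zorel et al., 2026) and for general $f$ (Tran-Thien and Nock, 2026); see also Hao and Mou (2026). Gour (2026), building on flattest approximations (Horodecki et al., 2018), showed that (1) minimizes, over a total variation ball, every divergence that obeys data processing. Zorel et al. remark that their one-token bound does not readily extend to joint distributions. Budgets on a whole response appear in Feng et al. (2026) for greedy decoding, and in He et al. (2026) for copyright protection. We know of no earlier bound on the cost of serving several divergences on a whole response.

On **simultaneous optimization**, Goel and Meyerson (2006) and Chakrabarty and Swamy (2019) reduce families of convex objectives to majorization. Stein and Wein (1997) serve two objectives by truncating and composing optimal solutions. Our construction uses both ideas, with the order of Blackwell (1953). Two of our lemmas use the sequential coupling argument of Marton (1996), which is also related to the entropy bound on martingale variation of Neyman (2013).

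## 3 Mentored decoding of whole responses

Responses are elements of $[n]^L$, with $L\ge2$ unless stated otherwise, and the target $q$ is a positive law on $[n]^L$. Inequalities between measures, and the minimum $\wedge$, are coordinate-wise. TV denotes total variation. A *generator* is a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its possibly infinite limit. We write $D_f(\pi\|q)=\mathbb E_q f(\pi/q)$.

### 3.1 One cost, many schemes

**Definition 1.** Fix a depth $\ell\ge1$. A *draft* at a prefix $x$ assigns a price $d(u)\in[0,1]\cup\{\infty\}$ to each word $u$ with $1\le|u|\le\min\{\ell,L-|x|\}$. Single tokens have finite prices. A *scheme* gives, for each prefix $x$, a finitely supported law $P_x$ on drafts.

A *decoder* starts from the empty prefix. In each round it receives a draft $d$, whose law given the whole past is $P_x$ for the current prefix $x$. It appends a word $u$ of finite price and pays $d(u)$. The word may be any randomized function of $d$ and the past.

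There are two main examples.

- **Token-wise verification.** Here $\ell=1$, the drafter proposes $v\sim p(\cdot|x)$, and $d(u)=\mathbf 1\{u\ne v\}$. The payment is the number of rejections.
- **Block and tree verification.** One or several drafters propose a random tree of depth $\ell-1$. A path from the root followed by one arbitrary token has price 1, and other words have price $\infty$. The payment is the number of target calls.

Let $C(\pi)$ be the least expected payment of a decoder with output law $\pi$. The achievable laws of the transcript of drafts and words form a polytope, on which the output law and the payment are linear. So the minimum is attained, and $C$ is convex and piecewise linear. Let $\pi^\circ$ minimize $C$, and define the *cost*
$$R(\pi)=C(\pi)-C(\pi^\circ)\in[0,L],\qquad R_0=R(q).$$
For blocks and trees, $R$ counts the calls beyond the unavoidable minimum. For token-wise verification, $\pi^\circ=p$ and maximal coupling at each position gives, as in Yin et al. (2024),
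$$R(\pi)=\sum_{t=1}^L\mathbb E_{X\sim\pi}\,\mathrm{TV}\big(\pi(\cdot|X_{<t}),\,p(\cdot|X_{<t})\big).\tag{2}$$

**Definition 2.** Fix a budget $0<r<R_0$ and let $\sigma=R_0/r$. Put
$$D_f^*(r)=\min\{D_f(\pi\|q):R(\pi)\le r\}.$$
A law $\pi$ *matches* a family $\mathcal F$ of generators if $D_f(\pi\|q)\le D_f^*(r)$ for all $f\in\mathcal F$. We write $U(\mathcal F,r)$ for the least cost of a matching law.

Since $q$ matches every family, $U(\mathcal F,r)\le R_0$. The invariance of Tran-Thien and Nock says that $U(\mathcal F,r)\le r$ for every $\mathcal F$ when $L=1$ and verification is token-wise.

On long responses the convex function $R$ is almost affine.

**Lemma 1.** *If $\pi=\sum_{j=1}^Jw_j\pi_j$ is a mixture of $J$ laws, then*
$$\sum_jw_jR(\pi_j)\le R(\pi)+\ell\sqrt{L\ln(J)/2}.$$

The proof is in Appendix I.1.

### 3.2 Warmup: two tokens

**Lemma 2.** *Let $q$ be uniform on $\{0,1\}^2$, and let the drafter propose the token 1 with probability $3/4$ after every prefix. With token-wise verification and $r=1/4$, no law of cost at most $r$ matches both KL and $\chi^2$.*

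*Proof.* Let $T=X_1+X_2-1$. By (2), $R(\pi)\ge\frac12-\mathbb E_\pi T$, with equality when all conditional probabilities of the token 1 are at most $3/4$. So every law of cost at most $r$ satisfies $\mathbb E_\pi T\ge1/4$.

On this half-space, Cauchy–Schwarz shows that $\chi^2$ has the unique minimizer $(1+T/2)\,q=(1,2,2,3)/8$. The unique minimizer of KL is the exponential tilt $(9,15,15,25)/64$. Both laws have cost exactly $1/4$, and they differ. ∎

### 3.3 The general case: mixtures of capped laws

For a *cap* $N\ge1$, let
$$\rho(N)=\min\{R(\pi):\pi\le Nq\}.$$
This is the value of a parametric linear program. It is continuous and non-increasing, with $\rho(1)=R_0$ and $\rho(N)=0$ for large $N$. We call its minimizers *capped laws*.

The *overlap* of $\pi$ at level $M\ge0$ is
$$O_\pi(M)=\sum_x\min\{\pi(x),Mq(x)\}=1-\mathbb E_q(\pi/q-M)_+.$$
We use the classical implication (Blackwell, 1953)
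$$O_{\pi'}\ge O_\pi\ \text{ on }[0,\infty)\quad\Longrightarrow\quad D_f(\pi'\|q)\le D_f(\pi\|q)\ \text{ for every generator }f.\tag{3}$$
Indeed, on the finitely many values involved, $f$ is an affine function plus a non-negative combination of hinges $(z-M)_+$. If $f(0)=\infty$, it is an increasing limit of such functions.

Cut $(0,1]$ into the cells $I_j=((j-1)/L,\,j/L]$, and set
$$\varepsilon=1+\ell\sqrt{L\ln(L)/2}.$$

**Theorem 1.** *Every law $\pi$ has a non-decreasing profile $S_\pi:(0,1]\to[1,\infty)$, constant on cells, with the following properties.*

*(a) $\int_0^1\rho(S_\pi(w))\,dw\le R(\pi)+\varepsilon$.*

*(b) If laws $\kappa_1,\dots,\kappa_L$ satisfy $\kappa_j\le S_\pi(j/L)\,q$, then their average $\pi'$ satisfies $D_f(\pi'\|q)\le D_f(\pi\|q)$ for every $f$.*

*(c) If $N\ge1$ and $O_\pi(N)\ge w>0$, then $S_\pi(w)\le LN$.*

The proof is in Appendix I.2. By (a), (b) and convexity, any decoder can be replaced by a mixture of capped laws. This increases no $f$-divergence and adds at most $\varepsilon$ to the cost. The choice of $f$ therefore affects only the mixing weights.

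## 4 One decoder meets many divergences

### 4.1 Matching bounds: main theorem

For integers $m\ge2$, define
$$\Phi_m(\sigma)=m-(m-1)\,\sigma^{-1/(m-1)},\qquad\Phi_\infty(\sigma)=1+\ln\sigma.$$
Let
$$\delta=\sup_{N\ge1}\big(\rho(N)-\rho(LN)\big).$$
This is the largest saving that $\ln L$ further nats of likelihood ratio can buy.

**Theorem 2.** *For every target, scheme, budget $0<r<R_0$ and $m\in\{2,3,\dots,\infty\}$, the following hold, where $m=\infty$ places no limit on the size of the family.*

*(I) Every family $\mathcal F$ of at most $m$ generators satisfies*
$$U(\mathcal F,r)\le(r+\varepsilon)\,\Phi_m(\sigma).$$

*(II) Some family $\mathcal F$ of at most $m$ smooth, strictly convex generators satisfies*
$$U(\mathcal F,r)\ge r\,\Phi_m(\sigma)-\varepsilon-2\delta-1.$$
*For $m=2$ one can take reverse KL and $\chi^2$, that is, $\mathcal F=\{-\ln z,\ (z-1)^2\}$.*

The proof is in Appendix I.3. To see where $\Phi_m$ comes from, consider the ways to spend the budget. For any $w\in[1/\sigma,1]$, a decoder can use a capped law of cost $r/w$ with probability $w$, and $\pi^\circ$ otherwise. Each such choice sets the standard for some divergence. To meet them all, a single decoder must pay about $\min\{R_0,r/w\}$ at its $w$-th quantile. The integral of this function is $r(1+\ln\sigma)$.

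### 4.2 The case of bounded context

It remains to bound $\delta$.

**Assumption 1.** There are an integer $k\ge0$ and a real $\tau>0$ such that $q(\cdot|x)$ and $P_x$ depend only on $|x|$ and the last $k$ tokens of $x$, and $q(v|x)\ge\tau$ for all $v$ and $x$.

Stationarity is not required.

**Theorem 3.** *Under Assumption 1, $\delta=O\big(L^{2/3}(\ln L)^{1/3}\big)$. The constant depends only on $k,\tau,\ell$, and only on $\ell$ when $k=0$.*

The proof is in Appendix I.4. Since $\sigma\le L/r$, Theorems 2 and 3 give the exact price.

**Corollary 1.** *Fix $k,\tau,\ell$ and $\eta>0$. Uniformly over $m$, over all targets and schemes satisfying Assumption 1, and over budgets $\eta L\le r<R_0$,*
$$\sup_{|\mathcal F|\le m}\frac{U(\mathcal F,r)}r=\Phi_m(\sigma)+O\!\left(\Big(\frac{\ln L}L\Big)^{1/3}\right).$$

The table in Section 1 lists $1-\Phi_m(\sigma)/\sigma$ for $\sigma=1/(1-\varphi)$. For small $\varphi$, the second divergence already squares the gain. All further divergences together lose only another factor of about 2.

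## 5 Algorithms and related properties

In this section verification is token-wise and both models are memoryless. Their one-token laws $p_1\ne q_1$ have all coordinates at least $\nu>0$. Let $\Delta=\mathrm{TV}(p_1,q_1)$, so that $R_0=L\Delta$.

For $\alpha\in(0,\Delta]$, let $c_\alpha$ be the clamp (1) of $p_1$ around $q_1$ with $\mathrm{TV}(c_\alpha,p_1)=\alpha$. We use one known fact (Gour, 2026, Theorem 6; Tran-Thien and Nock, 2026, Sections 3.3 and 5). The law $c_\alpha$ minimizes $\mathrm{KL}(\cdot\|q_1)$ among the laws within total variation $\alpha$ of $p_1$. Write $\gamma(\alpha)=\mathrm{KL}(c_\alpha\|q_1)$.

**A fixed clamp is not enough.** Using $c_\alpha$ at every position gives reverse KL at least $2L(\Delta-\alpha)^2$, by Pinsker's inequality. On the other hand, the mixture $q/\sigma+(1-1/\sigma)\,p$ has cost at most $r$ and reverse KL at most $\ln\sigma$. A fixed clamp that matches reverse KL therefore saves at most $\sqrt{L\ln(\sigma)/2}$ rejections.

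**A random clamp is enough.** The following decoder draws the level once. It returns to lossless verification before the likelihood ratio can pass its cap.

> **Algorithm 1** (random clamp)
>
> **Step 1.** Draw $j$ uniformly from $[L]$ and set $\alpha=\alpha_j:=\min\{\Delta,(r+\varepsilon)/j\}$.
>
> **Step 2.** Compute $c_\alpha$ and $\beta=\max_v|\ln(c_\alpha(v)/q_1(v))|$. Set $\Gamma=0$.
>
> **Step 3.** At each position, if $\Gamma+\beta\le L\gamma(\alpha)$, output a token $v\sim c_\alpha$ by speculative sampling and add $\ln(c_\alpha(v)/q_1(v))$ to $\Gamma$. Otherwise output $v\sim q_1$ by speculative sampling.

**Theorem 4.** *The output law of Algorithm 1 matches all generators. Its expected number of rejections is at most $(r+\varepsilon)(1+\ln\sigma)+\sqrt L/\nu$.*

The proof is in Appendix I.5. By Corollary 1, the algorithm is asymptotically optimal when $r=\Omega(L)$. Step 2 takes one query to the breakpoint structure of Tran-Thien and Nock, and Step 3 adds constant work per token.

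## 6 Discussion

**Assumption 1 cannot simply be dropped.** If one token decides whether the drafter is accurate forever, then a bounded likelihood ratio buys a linear saving, and the price disappears.

**Lemma 3.** *Let the first token be a fair bit under both models. After a 0, let the models coincide. After a 1, let them be memoryless with one-token total variation $\Delta>0$. With token-wise verification, $U(\mathcal F,r)\le r+2\sqrt L+1/2$ for every $\mathcal F$.*

The proof is in Appendix I.6.

**Limits of the results.** The constant in Theorem 3 contains the factor $\tau^{-k}$. Corollary 1 thus concerns responses much longer than the context, and gives no numerical bound for a deployed transformer. Theorem 2 holds for any model, with $\delta$ as the only model-dependent error term.

Outside the setting of Section 5, part (I) is an existence result, and we do not claim that capped laws can be sampled efficiently. For $m\ge3$, the hard generators in part (II) depend on the instance.

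## 7 Conclusion

The divergence independence of mentored decoding can fail at the second token. On long responses from bounded-context models, restoring it multiplies the cost by exactly $1+\ln\sigma$ to first order, whatever the drafting scheme. What survives is a single family of capped laws, to be mixed according to the divergence. Two questions remain open: whether the error in Theorem 3 can be reduced to $\tilde O(\sqrt L)$, and whether Algorithm 1 has an efficient analogue for models with memory.

# Appendix

## I Proofs

### I.1 Proof of Lemma 1

Run an optimal decoder for $\pi$. After it outputs $X$, draw a label $j$ with probability $w_j\pi_j(X)/\pi(X)$. Given the label $j$, the output has law $\pi_j$.

Let $H_s$ be the transcript before round $s$ and $d_s$ the draft of that round. Pad with constant dummy rounds so that there are $L$ rounds. Let $Q_s$ be the law of $d_s$ given $H_s$, which is the law prescribed by the scheme. Let $Q_s^j$ be its law given $H_s$ and the label $j$.

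For a fixed $j$, we build a decoder for $\pi_j$ that simulates the transcript conditioned on $j$. In simulated round $s$ it receives a real draft $d\sim Q_s$, and draws $d_s\sim Q_s^j$ maximally coupled with $d$. It then draws the word $u$ from its conditional law given $(H_s,d_s,j)$. If $d=d_s$, it appends $u$ at price $d_s(u)$. Otherwise it appends $u$ one token per real round, paying at most $\ell$.

Averaged over $j$, the simulated payments have mean $C(\pi)$. Hence
$$\sum_jw_jC(\pi_j)\le C(\pi)+\ell\sum_{s=1}^L\mathbb E\,\mathrm{TV}(Q_s^j,Q_s).$$
The chain rule for mutual information gives
$$\sum_s\mathbb E\,\mathrm{KL}(Q_s^j\|Q_s)=\sum_sI(j;d_s\mid H_s)\le\ln J.$$
By Pinsker's inequality and Cauchy–Schwarz, the sum of total variations is at most $\sqrt{L\ln(J)/2}$. Subtracting $C(\pi^\circ)$ from both sides proves the lemma. ∎

### I.2 Proof of Theorem 1

The function $O_\pi$ is concave and piecewise linear. It starts at $0$ and has slopes in $(0,1]$ until it reaches $1$. Its inverse $M(w)=\min\{M\ge0:O_\pi(M)\ge w\}$ is therefore convex on $[0,1]$, with $M(0)=0$ and slopes at least 1.

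Put $M_j=M(j/L)$, $S_0=1$ and $S_j=L(M_j-M_{j-1})$ for $j\in[L]$. Then $S_0\le S_1\le\dots\le S_L$. Define $S_\pi=S_{j-1}$ on $I_j$.

**(a)** Each layer $\lambda_j=L\,(\pi\wedge M_jq-\pi\wedge M_{j-1}q)$ is a law, and $\lambda_j\le S_jq$. The average of the layers is $\pi$. Lemma 1 gives
$$\frac1L\sum_{j=1}^L\rho(S_j)\le\frac1L\sum_{j=1}^LR(\lambda_j)\le R(\pi)+\varepsilon-1.$$
Replacing each $S_j$ by $S_{j-1}$ adds at most $\rho(S_0)/L\le1$ to the left side.

**(b)** Write $\kappa(u)=\kappa_j$ for $u\in I_j$, and let $\mu_w=\int_0^w\kappa(u)\,du$. This measure has mass $w$, and $\mu_w\le\pi'$. By convexity, the slope of $M$ on $I_j$ is at least $S_{j-1}$, so
$$\mu_w\le\Big(\int_0^wS_\pi\Big)q\le M(w)\,q.$$
Thus $O_{\pi'}(M(w))\ge w$ for every $w$. For any level $z\ge0$, take $w=O_\pi(z)$. Then $M(w)\le z$, so $O_{\pi'}(z)\ge O_\pi(z)$. Now apply (3).

**(c)** On $I_1$ the profile equals 1. For $w\in I_j$ with $j\ge2$, we have $S_\pi(w)\le LM_{j-1}\le LM(w)\le LN$. ∎

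### I.3 Proof of Theorem 2

We first bound the area of a union of staircases.

**Lemma A.** *Let $0<y\le1$. Consider at most $m$ non-increasing functions $g_i:(0,1]\to[0,1]$, constant on cells, each with integral at most $y$. Then $\int_0^1\sup_ig_i\le y\,\Phi_m(1/y)$.*

*Proof.* For $m=\infty$, integrate the bound $g_i(w)\le\min\{1,y/w\}$. Now let $m$ be finite, and add zero functions so that there are exactly $m$. A *box* is a set $[0,w]\times[0,h]\subseteq[0,1]^2$.

*Reduction to boxes.* Each $g_i$ ranges over the simplex with vertices $\mathbf 1_{(0,j/L]}$, $0\le j\le L$, cut by one half-space. The vertices of this polytope lie on edges of the simplex. The objective is convex in each $g_i$. We may therefore assume that $g_i$ equals 1 on $(0,a_i]$, a constant $\theta_i$ on $(a_i,b_i]$, and 0 afterwards.

The region under $g_i$ is the union of the strip $[0,a_i]\times[0,1]$ and the box $[0,b_i]\times[0,\theta_i]$. Say that $a_1$ is the largest $a_i$. The other strips are then redundant, so we may replace regions $2,\dots,m$ by their boxes.

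Now fix $\theta_1$, and move $(a_1,b_1)$ along the segment of $\{0\le a\le b\le1\}$ on which region 1 keeps its area. Each horizontal section of the union has a length that is convex in $(a_1,b_1)$. So one endpoint of the segment gives at least the original area. At that endpoint $a_1=0$, $a_1=b_1$ or $b_1=1$. Region 1 is then a box or an L-shape
$$\Lambda=([0,a]\times[0,1])\cup([0,1]\times[0,\theta]).$$
Enlarge every region, keeping its type, until its area is exactly $y$.

*Computing the area.* All sides of the boxes now lie in $[y,1]$. A union of $s$ such boxes with widths $w_1\le\dots\le w_s$ has area $y\,(s-\sum_{i<s}w_i/w_{i+1})$. If all $m$ regions are boxes, the area is thus $y(m-\Sigma)$, where $\Sigma$ is a sum of $m-1$ positive terms with product $w_1/w_m\ge y$.

Otherwise there are $m-1$ boxes and $\Lambda$. Let $w=w_{m-1}$ be the largest width and $h=y/w_1$ the largest height. Since $a,\theta\le y$, the union of the boxes contains $([0,a]\times[0,h])\cup([0,w]\times[0,\theta])$. This set also lies in $\Lambda$, and its area is
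$$wh\big(1-(1-a/w)(1-\theta/h)\big)\ge wh\big(1-(1-a)(1-\theta)\big)=why.$$
The total area is therefore at most $y(m-\Sigma)$, with $\Sigma=wh+\sum_{i<m-1}w_i/w_{i+1}$. This is a sum of $m-1$ terms with product $y$.

In both cases the AM–GM inequality gives $\Sigma\ge(m-1)\,y^{1/(m-1)}$. ∎

**Part (I).** For each $f\in\mathcal F$, let $\pi_f$ attain $D_f^*(r)$, and put $S=\inf_fS_{\pi_f}$. Let $\kappa_j$ be a capped law with cap $S(j/L)$, and let $\pi$ be the average of the $\kappa_j$. By Theorem 1(b), $\pi$ matches $\mathcal F$. By convexity of $R$, and because $\rho$ is continuous and non-increasing,
$$R(\pi)\le\int_0^1\rho(S(w))\,dw=\int_0^1\sup_f\rho(S_{\pi_f}(w))\,dw.$$
By Theorem 1(a), Lemma A applies to the functions $\rho(S_{\pi_f})/R_0$ with $y=\min\{1,(r+\varepsilon)/R_0\}$. Since $1/y\le\sigma$ and $\Phi_m$ is increasing,
$$R(\pi)\le R_0\,y\,\Phi_m(1/y)\le(r+\varepsilon)\,\Phi_m(\sigma).$$

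**Part (II).** Now let $y=1/\sigma$. Set $W=\{y^{i/(m-1)}:i=0,\dots,m-1\}$ if $m$ is finite, and $W=[y,1]$ otherwise. For $w\in W$, let $N_w$ be the least cap with $\rho(N_w)=r/w$, and let $\kappa_w$ be a corresponding capped law. In particular $N_y=1$ and $\kappa_y=q$. The competitor
$$\pi_w=w\kappa_w+(1-w)\pi^\circ$$
satisfies $R(\pi_w)\le r$ and $O_{\pi_w}(N_w)\ge w$.

*Step 1: matching forces overlap.* We choose $\mathcal F$ so that every matching law $\pi$ satisfies
$$O_\pi(LN_w)\ge w-1/L\qquad\text{for all }w\in W.\tag{4}$$
For $w\in W$, let $f_w(z)=L^{-1}\ln(1+e^{L(z-N_w)})$, shifted to vanish at 1. It is smooth and strictly convex. Before the shift, it exceeds $(z-N_w)_+$ by an amount in $[0,1/L]$. Hence $D_{f_w}(\pi\|q)\le D_{f_w}(\pi_w\|q)$ implies $1-O_\pi(N_w)\le1-w+1/L$. This gives (4).

For $m=2$ we have $W=\{y,1\}$, and we check that reverse KL and $\chi^2$ also force (4). Write $Z=\pi/q$.

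- Since $\pi_y\ge yq$, matching reverse KL gives $\mathbb E_q\ln Z\ge\ln y$. Also $\ln\min\{Z,L\}\ge\ln Z-Z/L$. By Jensen's inequality, $O_\pi(L)=\mathbb E_q\min\{Z,L\}\ge ye^{-1/L}\ge y-1/L$.
- Since $\pi_1\le N_1q$, matching $\chi^2$ gives $\mathbb E_qZ^2\le N_1$. Hence $1-O_\pi(LN_1)\le\mathbb E_qZ^2/(LN_1)\le1/L$.

*Step 2: overlap forces cost.* Let $w\in W$ and $0<u\le w-1/L$. By (4) and Theorem 1(c), $S_\pi(u)\le L^2N_w$. Using the definition of $\delta$ twice,
$$\rho(S_\pi(u))\ge r/w-2\delta.$$
For $v\in(0,1]$, put $g(v)=r/\min\{w\in W:w\ge v\}$. Then $g\le R_0\le L$. For finite $m$, the first step of $g$ has area $r$, and each of the other $m-1$ steps has area $r(1-y^{1/(m-1)})$. For $m=\infty$, $g(v)=\min\{R_0,r/v\}$. In both cases $\int_0^1g=r\,\Phi_m(\sigma)$. Theorem 1(a) now gives
$$R(\pi)+\varepsilon\ \ge\int_0^{1-1/L}\big(g(u+1/L)-2\delta\big)\,du\ \ge\ r\,\Phi_m(\sigma)-1-2\delta.\qquad∎$$

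### I.4 Proof of Theorem 3

Call $Y$ an *online edit* of $X$ if each $Y_t$ is drawn, with fresh randomness, from a law that depends only on $(X_{\le t},Y_{<t})$. A *mismatch* is a position $t$ with $X_t\ne Y_t$.

**Lemma B.** *Under Assumption 1, if $X\sim\pi$ has an online edit $Y\sim\pi'$, then*
$$R(\pi')\le R(\pi)+(k+2\ell)\,\mathbb E[\text{number of mismatches}].$$

*Proof.* Simulate an optimal decoder for $\pi$, edit its words as they appear, and output the edited words.

If there is no mismatch in the last $k$ positions at the start of a simulated round, the real and simulated prefixes have the same draft law. In that case pass the real draft to the simulation. Otherwise sample its draft privately. Either way, the simulated draft has the correct law given the whole past. So $(X,Y)$ has the prescribed joint law.

If the real draft was used and the word is unchanged, append the word at its simulated price. Otherwise call the round *spoiled*, and append the edited word token by token, paying at most 1 per token. The rounds spoiled by a mismatch at $t$ lie within positions $t-\ell+1,\dots,t+k+\ell-1$. Summing over mismatches gives the bound. ∎

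Put $K=\tau^{-k}$ and fix an integer $1\le B\le L$. Let $N\ge1$ and $M=LN$, and let $\pi\le Mq$ attain $\rho(M)$. We edit $\pi$ into a law that is at most $Nq$.

**Case 1: $M^{1/B}\ge KL^2$.** We resample one block. Split the positions into $B$ consecutive blocks of length at most $\lceil L/B\rceil$. For $\pi(x)>0$, factor $\pi(x)/q(x)=\prod_{i=1}^BZ_i(x)$, where $Z_i$ is the ratio of the conditional probabilities of block $i$ given the earlier blocks. Let $i(x)$ be the first index that maximizes $Z_i(x)$. Then
$$\prod_{j\ne i(x)}Z_j(x)\le\big(\pi(x)/q(x)\big)^{1-1/B}\le M^{1-1/B}.$$
Let $\mu_i$ be the restriction of $\pi$ to $\{i(x)=i\}$. Write $x=abc$, with $b$ the $i$-th block. The last display gives
$$\mu_i(abc)\le M^{1-1/B}\,q(a)\,\pi(b|a)\,q(c|ab),$$
where $\pi(\cdot|a)$ is arbitrary if $\pi(a)=0$.

Replace $b$ by a fresh $b'\sim q(\cdot|a)$, keep $a$ and $c$, and call the resulting measure $\mu_i'$. Only the first $k$ conditional probabilities in $q(c|ab)$ depend on $b$, so $q(c|ab)\le K\,q(c|ab')$. Therefore
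$$\mu_i'(ab'c)=q(b'|a)\sum_b\mu_i(abc)\le KM^{1-1/B}\,q(ab'c).$$
The law $\pi'=\sum_i\mu_i'$ thus satisfies $\pi'\le BKM^{1-1/B}q\le Nq$.

For each fixed $i$ with $\mu_i\neq0$, the replacement is an online edit of the normalized $\mu_i$, with at most $\lceil L/B\rceil$ mismatches. Applying convexity, Lemma B and Lemma 1 in turn,
$$\rho(N)\le R(\pi')\le\rho(M)+(k+2\ell)\lceil L/B\rceil+\ell\sqrt{L\ln(B)/2}.\tag{5}$$

**Case 2: $\ln M<B\ln(KL^2)$.** We edit $\pi$ all the way to $q$, following Marton (1996). Given the past and $X_t$, draw $Y_t$ from a maximal coupling of $\pi(\cdot|X_{<t})$ with $q(\cdot|Y_{<t})$. This is an online edit, and $Y\sim q$.

Let $e_t=\mathrm{TV}(\pi(\cdot|X_{<t}),q(\cdot|X_{<t}))$. Let $s_t$ be the number of positions strictly between the last mismatch before $t$ and $t$, truncated at $k$. Set $s_t=k$ if there has been no mismatch. By the triangle inequality, the conditional probability $\xi_t$ of a mismatch at $t$ satisfies
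$$\xi_t\le e_t+(1-\tau)\,\mathbf 1\{s_t<k\}.$$
Define $V(s)=K-\tau^{-s}\ge0$ for $0\le s\le k$, so that $V(k)=0$ and $1+V(0)=K$. We claim that
$$\mathbb E\big[\mathbf 1\{X_t\ne Y_t\}+V(s_{t+1})\mid X_{<t},Y_{<t}\big]\le V(s_t)+Ke_t.$$
If $s_t=k$, the left side is $K\xi_t\le Ke_t$. If $s_t=s<k$, it equals $V(s+1)+\xi_t\tau^{-s-1}$, which is at most $V(s)+e_t\tau^{-s-1}\le V(s)+Ke_t$. This proves the claim.

Summing over $t$, the expected number of mismatches is at most $K\sum_t\mathbb Ee_t$. By Pinsker's inequality, Cauchy–Schwarz and the chain rule, this is at most $K\sqrt{L\,\mathrm{KL}(\pi\|q)/2}$. Since $\mathrm{KL}(\pi\|q)\le\ln M$, Lemma B gives
$$\rho(N)\le R(q)\le\rho(M)+(k+2\ell)\,K\sqrt{LB\ln(KL^2)/2}.\tag{6}$$

Take $B=\lceil(L/\ln L)^{1/3}\rceil$. The error terms in (5) and (6) are then $O(L^{2/3}(\ln L)^{1/3})$, uniformly in $N$. When $k=0$, we have $K=1$. ∎

### I.5 Proof of Theorem 4

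**Matching.** Given $j$, the likelihood ratio of the output with respect to $q$ is the final value of $e^\Gamma$. By Step 3, this is at most $e^{L\gamma(\alpha_j)}$. By Theorem 1(b), it suffices to show that $S_\pi(j/L)\ge e^{L\gamma(\alpha_j)}$ whenever $R(\pi)\le r$.

The function $\rho(S_\pi)$ is non-increasing, is at most $L\Delta$, and has integral at most $r+\varepsilon$. Hence $\rho(S_\pi(j/L))\le L\alpha_j$. Let $\kappa$ be a capped law with cap $S_\pi(j/L)$, and let $\bar\kappa$ be the average of its $L$ one-token marginals. By (2) and convexity, $\mathrm{TV}(\bar\kappa,p_1)\le\alpha_j$. The chain rule, convexity of KL and optimality of the clamp give
$$\ln S_\pi(j/L)\ge\mathrm{KL}(\kappa\|q)\ge L\,\mathrm{KL}(\bar\kappa\|q_1)\ge L\gamma(\alpha_j).$$

**Cost.** Fix $j$, and write $\alpha=\alpha_j$, $\gamma=\gamma(\alpha)$ and $s=\Delta-\alpha$. The clamp is used on the first $T$ positions, where $T\le L$ is a stopping time. The expected number of rejections is $L\alpha+s\,\mathbb E(L-T)$.

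Suppose $s>0$. The clamp lies coordinate-wise between $p_1$ and $q_1$, so $\mathrm{TV}(c_\alpha,q_1)=s$ and $c_\alpha\ge\nu$. It follows that $\beta\le s/\nu$ and $\gamma\ge2s^2$. If $T<L$, then $\Gamma+\beta>L\gamma$ at the end. So in all cases
$$\gamma\,(L-T)\le|\Gamma-\gamma T|+\beta.$$
The increments of $\Gamma$ are i.i.d. until time $T$, with mean $\gamma$ and variance at most $\beta^2$. Wald's second identity gives $\mathbb E(\Gamma-\gamma T)^2\le\beta^2L$. Therefore
$$s\,\mathbb E(L-T)\le s\beta(\sqrt L+1)/\gamma\le\sqrt L/\nu.$$
Finally, the average of $L\alpha_j$ over $j$ is at most
$$\int_0^1\min\{R_0,(r+\varepsilon)/w\}\,dw\le(r+\varepsilon)(1+\ln\sigma).\qquad∎$$

### I.6 Proof of Lemma 3

Here $R_0=(L-1)\Delta/2$. Put $y=(r+2\sqrt L)/R_0$. If $y\ge1$, then $q$ itself proves the claim, so assume $y<1$.

Let $R(\pi)\le r$. Let $\mu$ be the restriction of $\pi\wedge2q$ to $\{X_1=1\}$, and let $a$ be its mass. We show that $a\le y/2$, and may assume $a>0$. Lemma 1 gives $a\,R(\mu/a)\le r+\sqrt L$. Since $\mu/a\le q(\cdot|X_1=1)/a$, formula (2), Pinsker's inequality and the chain rule give
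$$R(\mu/a)\ge2R_0-\sqrt{L\ln(1/a)/2}.$$
As $a\sqrt{\ln(1/a)/2}\le1$, these bounds yield $2aR_0\le r+2\sqrt L$, that is, $a\le y/2$.

Let $\pi^*$ equal $yq$ on $\{X_1=1\}$ and $(2-y)q$ on $\{X_1=0\}$. For $M\le2-y$,
$$O_\pi(M)\le\tfrac12\min\{M,y\}+\tfrac12M=O_{\pi^*}(M),$$
and $O_{\pi^*}(M)=1$ for larger $M$. By (3), $\pi^*$ matches all generators. By (2), $R(\pi^*)=(1-y)/2+yR_0\le r+2\sqrt L+1/2$. ∎
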